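# The exponent of bond chaos in the Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two zero-field Gaussian Sherrington–Kirkpatrick spin glasses of size $N$ whose bonds are a distance $\epsilon$ apart. For $N^{-1/2}\le\epsilon\le N^{-1/4}(\log N)^{-C}$ we prove that, up to powers of $\log N$, the mean square overlap between the samples is $1/(\epsilon\sqrt N)$ and the mean square difference of their free energies is $\epsilon\sqrt N$. The estimates are uniform in the temperature below any $T_0<T_c$ and include the ground state. They rule out the decay $(\epsilon\sqrt N)^{-4/3}$ predicted by a replica calculation. At positive temperature we also obtain the order of the 4-replica overlap in Aspelmeier's relation between fluctuations and chaos.

## 1. Introduction

A small change of the bonds of a spin glass reorganizes its equilibrium states. Aspelmeier [1] showed that, in the Sherrington–Kirkpatrick (SK) model, the variance of the free energy is an exact integral of 2- and 4-replica overlaps between samples at bond distance $\epsilon$. To evaluate it one needs to know how these overlaps decay. A replica calculation [2] suggested that the mean square overlap is a function of $x=\epsilon\sqrt N$ which falls off as $x^{-4/3}$ for $N^{-1/2}\ll\epsilon\ll N^{-1/5}$. The 4-replica overlap was left open.

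Chatterjee [3] proved that chaos occurs at fixed $\epsilon$, and Chen, Handschy and Lerman [4] treated the ground state. Much more is now known about the fluctuations. Aronow and Lopatto [5] placed the variance between $N^{4/15}$ and $N^{7/15}$, also at zero temperature, and a preprint of OpenAI [6] obtains the order $N^{1/3}$ at each fixed positive temperature below $T_c$. The variance, however, controls only an integral of the chaos curve. The resulting bound $CN^{1/3}/x^2$ on the mean square overlap is empty for $x<N^{1/6}$, and it exceeds the true value by a power of $N$ throughout the range considered here. The convergence of the overlaps of one sample to the Parisi solution [7] comes without a rate, so it does not reach values of $x$ that grow like a power of $N$.

Here we determine the decay at finite $N$. Let $J_{ij},J'_{ij}$ be independent standard Gaussians and $J^\epsilon=(J+\epsilon J')/\sqrt{1+\epsilon^2}$. Let $F$ be the free energy of $-N^{-1/2}\sum_{i<j}J_{ij}\sigma_i\sigma_j$, $\sigma\in\{\pm1\}^N$, at inverse temperature $\beta$, and let $F^\epsilon$ be the free energy with bonds $J^\epsilon$. Replicas 1, 2 have bonds $J$, replicas 3, 4 have bonds $J^\epsilon$, and $q_{ab}=\sigma^a\cdot\sigma^b/N$. We write $\langle\cdot\rangle$ for the thermal average and $E$ for the disorder average. At $\beta=\infty$ the replicas are ground states and $F$ is the ground state energy.

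**Theorem.** *There is an absolute constant $C_0$ with the following property. For every $\beta_0>1$ there is $N_0$ such that, if $N\ge N_0$, $\beta\in[\beta_0,\infty]$ and*
$$N^{-1/2}\le\epsilon\le N^{-1/4}(\log N)^{-C_0},$$
*then, with $x=\epsilon\sqrt N$,*
$$E\langle q_{13}^2\rangle\approx x^{-1},\qquad E(F-F^\epsilon)^2\approx x .$$
*If $\beta<\infty$, then also*
$$\beta^2E\langle(q_{13}^2-q_{14}^2)(q_{13}^2-q_{23}^2)\rangle\approx x^{-3}.$$
*Here $a\approx b$ means $(\log N)^{-C_0}\le a/b\le(\log N)^{C_0}$.*

The exponent has a simple origin. The Parisi measure gives mass of order $\delta$ to overlaps below $\delta$. One therefore expects that annealing the bond perturbation with a small exponent $\delta$ changes the free energy by $x^2\delta^3$. Typical fluctuations correspond to $x^2\delta^3\sim1/\delta$, so their size is $1/\delta\sim x^{1/2}$.

The obstacle is that $x^{1/2}\le N^{1/8}$ lies far below the error $N^{1/3}$ in the quantitative Parisi formula of [5]. We construct an interpolation whose error depends on the strength of the perturbation, and only logarithmically on $N$. Its weights suppress the errors coming from large overlaps. We then show that it runs almost straight from one scale to the next, so its direction on small scales can be read off from the Parisi solution on the largest one.

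These two steps are the new ingredients. The framework is Guerra's interpolation [8], in the Hamilton–Jacobi form due to Mourrat [9]. The use of gauge symmetry and log-concavity in Sec. 4.2 and Appendix A comes from Aronow and Lopatto [5].

Sec. 2 collects known results. In Sec. 3 we construct the interpolation and estimate its error. The theorem is derived in Sec. 4 and discussed in Sec. 5. Two technical lemmas are proved in the appendices.

## 2. Known results below the critical temperature

Throughout, $L=\log N$ and $A=N/2$, and $N$ is large. The constants $c,C>0$ depend at most on $\beta_0$.

### 2.1. Fluctuations and chaos

Put $\hat\sigma=\sigma/\sqrt N$. Let $G$ be an $N\times N$ matrix of independent centred Gaussians of variance $A$, and let
$$f=\beta^{-1}\log\sum_\sigma \exp(\beta\,\hat\sigma\cdot G\hat\sigma).$$
This is a realization of $-F$ plus an independent Gaussian of variance $1/2$, which comes from the diagonal.

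Write $G=G^0+G^1$ with independent parts of variances $A-s$ and $s$, and let $E_1$ average over $G^1$. Two samples which share only $G^0$ are at bond distance $\epsilon$, where
$$s=A\big(1-(1+\epsilon^2)^{-1/2}\big).$$
For $\epsilon\le1$ we have $x^2/10\le s\le x^2/4$. Define
$$u(s)=E\langle q_{13}^2\rangle,\qquad D(s)=E(f-E_1f)^2 .$$
Gaussian integration by parts gives the relation of [1, 3] in the form
$$D(s)=\int_0^su(s')\,ds',\qquad E(F-F^\epsilon)^2=2D(s)-\frac sA, \tag{1}$$
$$-u'(s)=\beta^2E\langle(q_{13}^2-q_{14}^2)(q_{13}^2-q_{23}^2)\rangle. \tag{2}$$
By the Hermite expansion of $\langle\sigma_i\sigma_j\rangle$, $u$ is a power series in $1-s/A$ with nonnegative coefficients [3]. It is therefore nonincreasing and convex. These properties and (1) persist at $\beta=\infty$ by dominated convergence.

### 2.2. The Parisi functional

Let $\beta<\infty$. For nondecreasing $\gamma:[0,1]\to[0,\beta]$, let $\Phi=\Phi_\gamma$ solve
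$$\partial_r\Phi+\tfrac12\big(\Phi_{zz}+\gamma(r)\Phi_z^2\big)=0,\qquad\Phi(1,z)=\beta^{-1}\log(2\cosh\beta z),$$
and set $\mathcal P(\gamma)=\Phi_\gamma(0,0)-\frac12\int_0^1r\gamma(r)\,dr$. Let $\gamma^*$ be the unique minimizer [10] and $\mathcal P^*$ the minimum. Guerra's bound [8] is $Ef\le N\mathcal P^*$.

Lopatto [11] proved that the Parisi measure is supported on an interval. From this, Aronow and Lopatto [5, Sec. 1.2, Step 4, and Lemma 7.2] deduce that
$$a_1r\le\gamma^*(r)\le a_2r\qquad(0\le r\le r_0,\ \beta\ge\beta_0), \tag{3}$$
with $a_1,a_2,r_0>0$ depending only on $\beta_0$. This is all we use about the shape of the Parisi solution.

For a nondecreasing step function $Q:[0,\beta)\to[0,1]$, let $\gamma_Q(r)$ be the length of $\{t:Q(t)\le r\}$. Appendix B extends (3) to near-minimizers.

**Lemma 1.** *If $\mathcal P(\gamma_Q)\le\mathcal P^*+\eta^5$ with $0<\eta\le1$, then $Q(t)\le C(t+\eta)$ for all $t$, and $Q(t)\ge ct$ for $C\eta\le t\le c$.*

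## 3. Interpolating Hamiltonian

In this section $\beta_0\le\beta\le N^2$.

### 3.1. A hierarchy of bonds and fields

Fix a mesh $\nu=\beta/k\le N^{-10}$ and put $t_j=j\nu$. A *path* is a pair $(b,p)$ of nonnegative nondecreasing sequences indexed by $j=0,\dots,k-1$. We identify a sequence $a_j$ with the step function on $[0,\beta)$ which equals $a_j$ on $[t_j,t_{j+1})$. We call $t$ the *level* and write $\Delta a_j=a_{j+1}-a_j$.

Let $\xi_j=(G_j,z_j)\in\mathbb R^{N\times N}\times\mathbb R^N$ be a centred Gaussian sequence with independent increments and independent entries. The entries of $G_j$ have variance $b_j$, and those of $z_j$ have variance $p_j$. With $\mathcal H(\sigma,\xi)=\hat\sigma\cdot G\hat\sigma+z\cdot\hat\sigma$, define the convex functions
$$\varphi_{k-1}(\xi)=\frac1\beta\log\sum_\sigma e^{\beta\mathcal H(\sigma,\xi)},\qquad\varphi_{j-1}(\xi)=\frac1{t_j}\log Ee^{t_j\varphi_j(\xi+\xi_j-\xi_{j-1})},$$
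and set
$$\mathcal F(b,p)=E\varphi_0(\xi_0)-\tfrac\beta2(b_{k-1}+p_{k-1}).$$

The recursion defines a tilted law. For $j\ge1$ the $j$th increment is weighted by $\exp[t_j(\varphi_j(\xi_j)-\varphi_{j-1}(\xi_{j-1}))]$, and finally $\sigma$ is drawn from the Gibbs measure at $\xi_{k-1}$. Let $\mathcal G_j$ be generated by $\xi_0,\dots,\xi_j$. Let $E_t$ average over two spin configurations which are conditionally independent given $\mathcal G_t$ under this law, and let $R$ be their overlap. The functions
$$g(t)=E_tR,\qquad g_2(t)=E_tR^2$$
are the mean squared norms of the martingales $E[\hat\sigma|\mathcal G_t]$ and $E[\hat\sigma\hat\sigma^{\mathsf T}|\mathcal G_t]$. They are thus nonnegative and nondecreasing in $t$. They depend continuously on the path.

The standard integration by parts [8, 9] gives, along any differentiable curve of paths,
$$\dot{\mathcal F}=-\frac12\int_0^\beta\big(\dot b\,g_2+\dot p\,g\big)\,dt. \tag{4}$$
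If $b>b'$ at every level, we may interpolate linearly and complete the square to get
$$\mathcal F(b,p)\le\mathcal F(b',p')+\int_0^\beta\frac{(p'-p)^2}{8(b-b')}\,dt. \tag{5}$$

Two kinds of path have a direct meaning. When $b=0$ the spins decouple, and the recursion solves the Parisi equation:
$$\mathcal F(0,2AQ)+\frac A2\int_0^\beta Q^2dt=N\mathcal P(\gamma_Q)-\frac{\beta A}2. \tag{6}$$
For a mesh point $\delta\in(0,1)$ put $b^s=A-s\mathbf 1_{[0,\delta)}$. Then $\mathcal F(b^0,0)=Ef-\beta A/2$, and
$$\Lambda(\delta,s):=\mathcal F(b^s,0)-\mathcal F(b^0,0)=\frac1\delta E\log E_1e^{\delta(f-E_1f)}. \tag{7}$$
This is the quantity we shall calculate. By (4), $\Lambda\le s\delta/2$.

The fluctuations of $R$ at one level are controlled by the following lemma, proved in Appendix A.

**Lemma 2.** *For each path there is a step function $h$, continuous in the path and with $0\le h\le\beta^2$, such that*
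$$h_j\le\frac{\Delta g_j}{\Delta p_j}+\beta^2\Delta g_j\qquad\text{if }\Delta p_j>0, \tag{8}$$
*and, whenever $0<\lambda\le t-\theta<t+\theta<\beta$,*
$$\operatorname{Var}_tR\le C\Big[\big(g(t+\theta)-g(t-\theta)\big)^2+\frac1{\theta^2\lambda}\int_{t-\theta}^{t+\theta}h+\frac{h(t)}{\lambda^2}\Big]. \tag{9}$$

### 3.2. A self-adjusting interpolation

Fix $\tau_0=2^{-n}A$, a mesh point $\delta$ and a number $s$ such that
$$L^{11}\le\tau_0\le\sqrt N,\qquad L^{10}\le\tau_0\delta^4\le2L^{10},\qquad0\le s\le\tau_0. \tag{10}$$
In particular $\delta\ge N^{-1/8}$, and $\delta\to0$ as $N\to\infty$.

Put $q=(g+\sqrt{g_2})/2$. This function is nondecreasing in $t$ and takes values in $[0,1]$. Since $0\le g\le\sqrt{g_2}$,
$$\Delta g\le2\Delta q,\qquad E_t(R-q)^2\le\min\big(2\operatorname{Var}_tR,\ 5q^2\big). \tag{11}$$

We start from $(b^s,p^0)$, where $p^0_j=N^{-4}t_j$. By (4), adding $p^0$ to any path changes $\mathcal F$ by at most 1. For $0\le\tau\le A$ we trade bonds for fields according to
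$$\partial_\tau b=-\omega,\qquad\partial_\tau p=2\omega q, \tag{12}$$
where $q$ is evaluated on the current path and
$$\omega=\Big(\frac\delta{q+\delta}\Big)^{1-1/L}\quad(\tau<A/2),\qquad\omega=\frac{b|_{\tau=A/2}}{A/2}\quad(\tau\ge A/2).$$

In the first stage $\omega\le1$ decreases with $q$, and $\partial(\omega q)/\partial q\ge\omega/L$. Both right sides of (12) are therefore nondecreasing in $t$, and $b\ge A/4$. In the second stage $\omega\in[\frac12,2]$ is nondecreasing in $t$, and $b=(A-\tau)\omega$. Peano's construction thus gives a solution of (12) which remains a path and ends at $b=0$.

Let $d=\delta$ in the first stage and $d=1$ in the second. In both stages,
$$\frac12\,\frac d{q+d}\le\omega\le4\,\frac d{q+d},\qquad\partial_\tau\Delta p_j\ge\frac2L\,\omega_{j+1}\Delta q_j. \tag{13}$$

For a time interval $T$, define
$$W_T=\int_T\omega\,d\tau,\qquad\bar q_T=\frac1{W_T}\int_T\omega q\,d\tau,\qquad\mathcal E(T)=\int_T\int_0^\beta\omega\,E_t(R-q)^2\,dt\,d\tau.$$
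The function $\bar q_T$ is the mean direction during $T$, and $\mathcal E(T)$ is the error. By (4), the values of $\mathcal F$ at the two ends of $T$ satisfy
$$\mathcal F_{\rm end}+\frac12\int W_T\bar q_T^2\,dt-\mathcal F_{\rm start}=\frac12\mathcal E(T)-\frac12\int_T\!\int\omega(q-\bar q_T)^2\,dt\,d\tau. \tag{14}$$
The left side is nonnegative by (5). Hence a small error forces the interpolation to be nearly straight.

To remove the weight from this statement, set
$$y_d(q)=\sqrt{d(q+d)}-d .$$
Then $y_d(q)^2$ is comparable to $dq^2/(q+d)$, and
$$y_d(q)^2\le\min(q^2,dq),\qquad\big(y_d(q)-y_d(q')\big)^2\le\frac{d\,(q-q')^2}{q+d}.$$
Consequently
$$\int_T\!\int\big(y_d(q)-y_d(\bar q_T)\big)^2\,dt\,d\tau\le2\mathcal E(T). \tag{15}$$
This holds with $d=\delta$ for every $T$, and also with $d=1$ for $T=[A/2,A]$.

### 3.3. The error on one scale

Put $\tau_i=2^i\tau_0$. We divide $[0,A]$ into the blocks $T_0=[0,\tau_0]$ and $T_i=[\tau_{i-1},\tau_i]$, $1\le i\le n$. The last block is the second stage.

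Each $\bar q_{T_i}$ is nondecreasing in $t$. In the first stage this is because $\omega q$ increases and $\omega$ decreases with $t$. In the second, $\bar q_{T_n}$ is the ordinary time average of $q$.

**Lemma 3.** *Let $T$ be a block and $1\le\kappa\le1/\delta$. If $\bar q_T(t)\le\kappa(t+\delta)$ for all $t$, then*
$$\mathcal E(T)\le CL^4\kappa\delta\,|T|^{1/2}.$$

*Proof.* Write $\varrho=\omega E_t(R-q)^2$, $y=y_d(q)$ and $\bar y=y_d(\bar q_T)$, with the value of $d$ belonging to $T$. By (11) and (13), $\varrho\le Cy^2\le C$.

*Step 1: a pointwise bound.* In the setting of (9), we claim that
$$\varrho(t)\le C\Big[\big(y(t+\theta)-y(t-\theta)\big)^2+\frac1{\theta^2\lambda}\int_{t-\theta}^{t+\theta}\omega h+\frac{\omega h(t)}{\lambda^2}\Big]. \tag{16}$$
If $q(t+\theta)+d\le2(q(t-\theta)+d)$, the values of $\omega$ in the window are comparable, and (16) follows from (9), (11) and (13). Otherwise $y(t+\theta)-y(t-\theta)\ge cy(t)$, and the first term already bounds $\varrho(t)$.

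*Step 2: the time integral of $\omega h$.* By (13), $\omega_j\le C\omega_{j+1}(1+\Delta q_j/\delta)$. Combining this with (8), (11), (13) and $h\le\beta^2$ gives
$$\omega_jh_j\le CL\,\partial_\tau\log\Delta p_j+C\beta^2\delta^{-1}\Delta q_j.$$
Let $I\subset[0,\beta-\nu)$ be an interval of length at least $cN^{-3}$, and integrate over $T\times I$. Since $\sum_j\Delta q_j\le1$, the last term contributes at most $C\nu N^6\le C|I|$.

For the first term, each $\Delta p_j$ increases in time from $N^{-4}\nu$, while $\sum_j\Delta p_j\le2N$. By Jensen's inequality, the average over $I$ of the increase of $\log\Delta p_j$ is at most $CL$. Thus
$$\int_T\int_I\omega h\le CL^2|I|. \tag{17}$$

*Step 3: a dyadic range of levels.* Let $K\ge2$ be a constant, to be fixed at the end. Until then $C$ does not depend on $K$. Consider $B=[\lambda,2\lambda)\cap[0,\beta)$ and put $Y=\sup_B\bar y$. For an integer $M\ge1$, divide $B$ into at most $M+1$ intervals $I$, on each of which $\bar y$ varies by at most $Y/M$. This division does not depend on $\tau$.

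The points of $I$ within $N^{-3}$ of its ends contribute at most $C|T|N^{-3}\le C/\lambda$ to $\mathcal E(T)$. Cover the rest of $I$ by a Whitney family of $O(L)$ intervals $V$. These have length at least $cN^{-3}$, and their concentric triples $3V$ have bounded overlap, lie in $I$, and stay at distance at least $cN^{-3}$ from its ends.

On $V$ we use (16) with $\theta=|V|/K$. Let $O$ be the oscillation of $y$ on $2V$. Because $y$ is monotone, for any constant $a$ we have
$$\int_V\big(y(t+\theta)-y(t-\theta)\big)^2dt\le2\theta O^2\le\frac{16}K\int_{3V}(y-a)^2dt.$$
The second inequality holds because $|y-a|\ge O/2$ on one of the two components of $3V\setminus2V$. We take $a$ to be a value of $\bar y$ on $I$, so that $(y-a)^2\le2(y-\bar y)^2+2Y^2/M^2$.

By (17), the other two terms of (16) contribute at most $CKL^2/\lambda$ on $T\times V$. Summing over $V$ and $I$,
$$\int_T\int_B\varrho\le\frac CK\int_T\int_B(y-\bar y)^2+\frac{C|T|\lambda Y^2}{M^2}+\frac{CKL^3M}\lambda.$$
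With $M=1+\lfloor(|T|\lambda^2Y^2)^{1/3}\rfloor$, the last two terms are at most
$$CKL^3\Big[\big(|T|Y^2/\lambda\big)^{1/3}+1/\lambda\Big]. \tag{18}$$

*Step 4: summation.* Put $\lambda_0=(\kappa\delta|T|^{1/2})^{-1}$. Since $|T|\ge\delta^{-4}$, we have $N^{-1/2}\le\lambda_0\le\delta$. There are therefore $O(L)$ dyadic ranges above $\lambda_0$. In each of them the bracket in (18) is at most $C/\lambda_0$:

- If $\lambda\le\delta$, this follows from $Y\le C\kappa\delta$.
- If $\lambda>\delta$, then $Y^2\le Cd\kappa\lambda$, and $(|T|d\kappa)^{1/3}\le1/\lambda_0$. Here we use $|T|\ge\delta^{-4}$ when $d=\delta$, and $|T|=N/4\ge\delta^{-6}$ when $d=1$.

For $t<\lambda_0$ we use $\varrho\le Cy^2$, and bound $y(t)^2$ by the average of $y^2$ over $[\lambda_0,K\lambda_0]$. This gives
$$\int_T\int_0^{\lambda_0}\varrho\le\frac CK\int_T\!\int(y-\bar y)^2+CK^2|T|\lambda_0\kappa^2\delta^2.$$
The last term equals $CK^2/\lambda_0$. Adding all contributions and using (15),
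$$\mathcal E(T)\le\frac CK\mathcal E(T)+\frac{CK^2L^4}{\lambda_0}.$$
A sufficiently large constant $K$ proves the lemma. ∎

### 3.4. From the largest scale to the smallest

**Proposition 4.** *Assume (10). There is a constant $C_1=C_1(\beta_0)\ge1$ such that*
$$\mathcal E(T_0)\le\frac{CL^9}\delta,\qquad c\delta^3\le\int_0^\delta\bar q_{T_0}^2\,dt\le C\delta^3,\qquad W_{T_0}\ge\frac{\tau_0}{C_1}\ \text{ on }[0,\delta).$$

*Proof.* Let $\kappa\ge1$ be the smallest number such that $\bar q_{T_i}(t)\le\kappa(t+\delta)$ for all $i$ and $t$. Then $\kappa\le1/\delta$. Our aim is to show that $\kappa\le C$.

Summing Lemma 3 over blocks gives
$$\mathcal E([0,\tau_i])\le CL^4\kappa\delta\sqrt{\tau_i}. \tag{19}$$
Let $\|\cdot\|$ be the norm of $L^2(0,\beta)$. For $T\subset T'$, (15) and the triangle inequality give
$$\|y_\delta(\bar q_T)-y_\delta(\bar q_{T'})\|^2\le8\,\mathcal E(T')/|T|.$$
Apply this along the chain $T_i\subset[0,\tau_i]\subset[0,\tau_{i+1}]\subset\dots\subset[0,A]$. By (19) the distances are bounded by a geometric series. Writing $\tilde q=\bar q_{[0,A]}$ and using (10), we obtain for every $i$
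$$\|y_\delta(\bar q_{T_i})-y_\delta(\tilde q)\|^2\le\frac{CL^4\kappa\delta}{\sqrt{\tau_0}}\le\frac{C\kappa\delta^3}L. \tag{20}$$

Next we identify $\tilde q$. Put $Q=A^{-1}\int_0^A\omega q\,d\tau$, which is nondecreasing in $t$. Since $W_{[0,A]}=b^s$, we have $Q=b^s\tilde q/A$. Hence $Q\le\tilde q\le2Q$ and $AQ^2\le b^s\tilde q^2$.

The interpolation ends at $(0,p^0+2AQ)$. By (6), (14), the bound $\Lambda\le s\delta/2$ and Guerra's bound,
$$N\mathcal P(\gamma_Q)\le N\mathcal P^*+\tfrac12s\delta+\tfrac12\mathcal E([0,A])+2.$$
Now use (19), $s\le\sqrt N$ and $\delta^4\sqrt N\ge L^{10}$:
$$\mathcal P(\gamma_Q)-\mathcal P^*\le\frac{CL^4\kappa\delta}{\sqrt N}\le\frac{C\kappa\delta^5}{L^6}\le\Big(\frac{\kappa\delta}L\Big)^5. \tag{21}$$
Lemma 1 therefore gives $\tilde q(t)\le C(t+\kappa\delta/L)$.

Fix $t\in[\delta,\frac12]$. By (20) there is $t'\in[t,2t]$ at which
$$\big|y_\delta(\bar q_{T_i})-y_\delta(\tilde q)\big|\le C\delta\sqrt{\kappa/L}.$$
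By monotonicity and the definition of $y_\delta$,
$$\bar q_{T_i}(t)\le\bar q_{T_i}(t')\le2(\tilde q(t')+\delta)+C\kappa\delta/L\le C(1+\kappa/L)(t+\delta).$$
This bound extends to $t<\delta$ by monotonicity, and to $t>\frac12$ because $\bar q_{T_i}\le1$. Thus $\kappa\le C(1+\kappa/L)$, and so $\kappa\le C$.

The bound on $\mathcal E(T_0)$ now follows from (19) and (10), and the upper bound on the integral is immediate. By (21) and Lemma 1, $\tilde q\ge Q\ge c\delta$ on $[\delta/2,\delta]$. Together with (20) and $y_\delta(q)\le q$, this gives the lower bound on the integral.

Finally, $\omega(q+\delta)\ge\delta$ in the first stage. Integrating over $T_0$ gives $W_{T_0}(\bar q_{T_0}+\delta)\ge\delta\tau_0$, which proves the last claim. ∎

## 4. Calculation of bond chaos

Until the end of Sec. 4.2 we assume $\beta_0\le\beta\le N^2$ and $L^{11}\le s\le\sqrt N/L$. Choose $\tau_0=2^{-n}A$ in $[2C_1s,4C_1s)$, and then a mesh point $\delta$ satisfying (10). Then $s\delta^4$ is of order $L^{10}$.

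### 4.1. The exponential moment

We apply Proposition 4 twice, once starting from $b^0$ and once from $b^s$. In each case let $W=W_{T_0}$ and $\bar q=\bar q_{T_0}$, and let $\mathcal F_1$ be the value of $\mathcal F$ at time $\tau_0$. In both cases $W\ge2s$ on $[0,\delta)$.

Start first from $(b^0,p^0)$. Equations (14) and (5) give
$$\mathcal F_1+\frac12\int W\bar q^2\le\mathcal F(b^0,p^0)+\frac{\mathcal E(T_0)}2,\qquad\mathcal F(b^s,p^0)\le\mathcal F_1+\frac12\int\frac{W^2\bar q^2}{W-s\mathbf 1_{[0,\delta)}}.$$
The contributions from levels above $\delta$ cancel, leaving
$$\Lambda\le s\int_0^\delta\bar q^2\,dt+\tfrac12\mathcal E(T_0)+2.$$

Now start from $(b^s,p^0)$. The same two inequalities hold with $b^0$ and $b^s$ exchanged and with denominator $W+s\mathbf 1_{[0,\delta)}$. They give
$$\Lambda\ge\frac s3\int_0^\delta\bar q^2\,dt-\tfrac12\mathcal E(T_0)-2.$$

The main terms are of order $s\delta^3$, that is, of order $L^{10}/\delta$. The errors are at most $CL^9/\delta$. Hence
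$$cL^{10}\le\delta\,\Lambda(\delta,s)\le CL^{10}. \tag{22}$$

### 4.2. The free energy difference

For a convex Lipschitz function $f$ of a Gaussian vector, the function $\delta\mapsto\delta^{-1}\log Ee^{\delta f}$ is convex by a theorem of Chen [12]. Its slope at zero is $\frac12\operatorname{Var}f$. Applying this at fixed $G^0$ gives $\Lambda\ge\delta D(s)/2$. By (22),
$$D(s)\le CL^{10}\delta^{-2}\le CL^5\sqrt s. \tag{23}$$

For the lower bound we adapt a device from [5]. Draw $\sigma$ from the Gibbs measure, and let $\zeta$ be $f$ plus an independent exponential variable of rate $\beta$. Given $\sigma$, the density of $(G^0,G^1,\zeta)$ is proportional to the Gaussian density of $(G^0,G^1)$ times
$$\exp\big(\beta\hat\sigma\cdot G\hat\sigma-\beta\zeta\big)\,\mathbf 1\{\zeta\ge f\}.$$
This density is log-concave.

The variable $Z=\zeta-E_1f$ is a concave function of $(G^0,G^1,\zeta)$. It is invariant under the gauge transformations $\sigma_i\to e_i\sigma_i$, $G^a_{ij}\to e_ie_jG^a_{ij}$ with $e_i=\pm1$, so its conditional law does not depend on $\sigma$. By Prékopa's theorem on marginals of log-concave functions (see [13]), $P(Z\ge a)$ is log-concave in $a$.

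Put $v^2=D(s)+2$, so that $EZ^2\le v^2$. Chebyshev's inequality gives $P(Z\ge-2v)\ge\frac34$ and $P(Z\ge2v)\le\frac14$. By log-concavity,
$$P(Z\ge a)\le3^{-(a-2v)/(4v)}\qquad(a\ge2v).$$
If $\delta\le1/(8v)$, then Jensen's inequality in (7) gives $\delta\Lambda\le\log Ee^{\delta Z}\le C$. This contradicts (22). Therefore $v>1/(8\delta)$, and
$$D(s)\ge c\delta^{-2}\ge cL^{-5}\sqrt s. \tag{24}$$

### 4.3. The overlaps and the ground state

For $N^2<\beta\le\infty$, the variable $f$ differs from its value at $\beta=N^2$ by at most $1/N$. The same is then true of $\sqrt{D(s)}$. So (23) and (24) hold for all $\beta\in[\beta_0,\infty]$. Since also $D(s)\le s$, we have for large $N$
$$D(s)\le L^6\sqrt s\quad(0<s\le\sqrt N/L),\qquad D(s)\ge L^{-6}\sqrt s\quad(L^{11}\le s\le\sqrt N/L).$$

Let $\frac1{10}\le s\le\sqrt NL^{-55}$. Because $u$ is nonincreasing, (1) gives
$$\frac{L^{-20}}{\sqrt s}\le\frac{D(L^{26}s)-D(s)}{L^{26}s}\le u(s)\le\frac{D(s)}s\le\frac{L^6}{\sqrt s}.$$
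This estimates both $u(s)$ and $D(s)$, and the upper bound on $u$ holds for all $0<s\le\sqrt N/L$. For finite $\beta$, convexity of $u$ then gives
$$\frac{L^{-75}}{s^{3/2}}\le\frac{u(s)-u(L^{54}s)}{L^{54}s}\le-u'(s)\le\frac{2u(s/2)}s\le\frac{L^7}{s^{3/2}}.$$

Recall that $x^2/10\le s\le x^2/4$. The term $s/A\le N^{-1/2}$ in (1) is negligible. Equations (1) and (2) now yield the theorem, for instance with $C_0=80$. ∎

## 5. Conclusion

For $N^{-1/2}\le\epsilon\le N^{-1/4}(\log N)^{-C_0}$ we have found, up to logarithms, the size of both overlaps that enter the relation of [1]. The 2-replica overlap decays as $x^{-1}$, so the predicted law $x^{-4/3}$ fails for the disorder average. The free energy difference has typical size $x^{1/2}$ in mean square, with the same exponent at positive and zero temperature.

In this range the states decorrelate long before the free energies do. For fixed $\beta>1$ or $\beta=\infty$, the variance of $F$ is at least $cN^{4/15}$ [5], whereas $E(F-F^\epsilon)^2\le N^{1/4}$. The correlation coefficient of $F$ and $F^\epsilon$ therefore tends to one, even when the overlap vanishes like a power of $N$.

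The law $E(F-F^\epsilon)^2\approx\epsilon\sqrt N$ would reach the full variance $N^{1/3}$ of [6] at $\epsilon=N^{-1/6}$. We expect it to hold up to that point but have not proved this. Our restriction comes from (21), where the error of the whole interpolation must be smaller than $N\delta^5$.

## Appendix A. Overlap fluctuations in the hierarchy

We prove Lemma 2. The Brascamp–Lieb estimate (A.2) and the comparison with neighbouring levels follow [5], where they are used at a minimizing path. We need them for arbitrary paths, and in the form (9).

All expectations refer to the tilted law. Put
$$m_j=\nabla_z\varphi_j(\xi_j)=E[\hat\sigma|\mathcal G_j],\qquad\Sigma_j=\operatorname{Cov}(\hat\sigma|\mathcal G_j),\qquad H_j=\nabla_z^2\varphi_j(\xi_j),$$
and define $h_j=E\operatorname{tr}H_j^2$. Differentiating the recursion gives $H_{k-1}=\beta\Sigma_{k-1}$ and
$$H_{j-1}=E[H_j|\mathcal G_{j-1}]+t_j\operatorname{Cov}(m_j|\mathcal G_{j-1}).$$
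By induction,
$$t_{j+1}\Sigma_j\preceq H_j\preceq\beta\Sigma_j. \tag{A.1}$$
Since $\operatorname{tr}\Sigma_j\le1$, we have $H_j\preceq\beta I$ and $h_j\le\beta^2$.

**Proof of (8).** Differentiating the Gaussian transition density shows that, for an observable $O(\xi_{j+1})$,
$$\nabla_{z_j}E[O|\xi_j]=\operatorname{Cov}(O,z_{j+1}|\xi_j)/\Delta p_j .$$
Apply this to $m_{j+1}$, whose conditional mean is $m_j$, and to $z_{j+1}$, whose conditional mean is $z_j+t_{j+1}\Delta p_j\,m_j$. We get
$$\operatorname{Cov}(m_{j+1},z_{j+1}|\mathcal G_j)=\Delta p_jH_j,\qquad\operatorname{Cov}(z_{j+1}|\mathcal G_j)=\Delta p_j(I+t_{j+1}\Delta p_jH_j).$$
Linear regression of $m_{j+1}$ on $z_{j+1}$ now yields
$$\Delta g_j=E\operatorname{tr}\operatorname{Cov}(m_{j+1}|\mathcal G_j)\ge\frac{\Delta p_j\,h_j}{1+\beta^2\Delta p_j},$$
which is (8).

**Proof of (9).** Write $\xi_j=P_jw$, where $w$ is a standard Gaussian vector before tilting and the $P_j$ are linear maps. The tilting factors telescope. Given $\sigma$, the density of $w$ is proportional to
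$$\exp\Big(-\tfrac12|w|^2+\beta\mathcal H(\sigma,\xi_{k-1})-\nu\sum_j\varphi_j(\xi_j)\Big).$$
Its negative logarithm has Hessian $\mathcal K=I+\nu\sum_jP_j^{\mathsf T}\nabla^2\varphi_jP_j$.

Let $\ell_j=\hat\sigma\cdot m_j-\frac12|m_j|^2$. Its gradient in $w$ is $P_j^{\mathsf T}\nabla^2\varphi_j\,(0,\hat\sigma-m_j)$. For $U=\nu\sum_ja_j\ell_j$ with deterministic $a_j$, the Cauchy–Schwarz inequality gives
$$\nabla U\cdot\mathcal K^{-1}\nabla U\le\nu\sum_ja_j^2\,(\hat\sigma-m_j)\cdot H_j(\hat\sigma-m_j).$$
The Brascamp–Lieb inequality [13] bounds $\operatorname{Var}(U|\sigma)$ by the conditional mean of the left side. By gauge symmetry, the conditional law of $U$ does not depend on $\sigma$. Averaging over $\sigma$ therefore gives $\operatorname{Var}U\le\nu\sum_ja_j^2E\operatorname{tr}(H_j\Sigma_j)$. By (A.1), and Jensen's inequality within each mesh interval, every bounded deterministic function $a$ satisfies
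$$\operatorname{Var}\Big(\int a(t)\ell_t\,dt\Big)\le\int\frac{a(t)^2h(t)}t\,dt. \tag{A.2}$$

Let $U^-$ and $U^+$ be the averages of $\ell$ over $[t-\theta,t]$ and $[t,t+\theta]$. Since $E\ell_{t'}=g(t')/2$, (A.2) shows that
$$E\big(U^\pm-\tfrac12g(t)\big)^2\le\Theta^2:=\big(g(t+\theta)-g(t-\theta)\big)^2+\frac1{\theta^2\lambda}\int_{t-\theta}^{t+\theta}h.$$
For $t'\ge t$ we have $E[\ell_{t'}|\mathcal G_t]\ge\frac12|m_t|^2$. For $t'\le t$ we have $E[\ell_{t'}|\mathcal G_t]=\frac12|m_t|^2-\frac12|m_t-m_{t'}|^2$. If $\bar m$ is the average of $m$ over $[t-\theta,t]$, it follows that
$$E[U^-|\mathcal G_t]+\tfrac12|m_t-\bar m|^2\le\tfrac12|m_t|^2\le E[U^+|\mathcal G_t].$$
Hence $\operatorname{Var}|m_t|^2\le C\Theta^2$ and $E|m_t-\bar m|^4\le C\Theta^2$.

Moreover $U^--\hat\sigma\cdot\bar m$ is $\mathcal G_t$-measurable, so $E\,\bar m\cdot\Sigma_t\bar m\le\operatorname{Var}U^-\le\Theta^2$. Splitting $m_t=\bar m+(m_t-\bar m)$ gives
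$$E\,m_t\cdot\Sigma_tm_t\le2\Theta^2+E\operatorname{tr}\Sigma_t^2+E|m_t-\bar m|^4.$$
Finally,
$$\operatorname{Var}_tR=\operatorname{Var}|m_t|^2+2E\,m_t\cdot\Sigma_tm_t+E\operatorname{tr}\Sigma_t^2,$$
and $E\operatorname{tr}\Sigma_t^2\le h(t)/\lambda^2$ by (A.1). This proves (9). ∎

## Appendix B. Near-minimizers of the Parisi functional

We prove Lemma 1. A fifth-power cost for forcing mass at zero overlap was obtained in [5]. We need such a cost for deviations of either sign.

We use the control representation of Auffinger and Chen [10]. For $r<r'$,
$$\Phi_\gamma(r,z)=\max_{|v|\le1}E\Big[\Phi_\gamma\Big(r',z+\int_r^{r'}\gamma v+B_{r'}-B_r\Big)-\frac12\int_r^{r'}\gamma v^2\Big], \tag{B.1}$$
where $B$ is a Brownian motion and $v$ is adapted. The optimal control is the martingale $\Phi_z(r,X_r)$, where $dX=\gamma\Phi_z\,dr+dB$. The process $\Phi_{zz}(r,X_r)$ is a nonnegative supermartingale, with drift $-\gamma\Phi_{zz}^2$.

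**Uniform convexity.** Suppose $\mathcal P(\gamma)\le3$. Since $\mathcal P^*\le\mathcal P(0)\le2$, this covers both $\gamma^*$ and the function $\gamma_Q$ of the lemma.

The controls $v=\pm1$ give $\Phi(r,z)\ge|z|+\frac12\int_r^1\gamma$. Hence $\int_0^1(1-r)\gamma\le6$, and so $\gamma(\frac12)\le48$. Also
$$\Phi(\tfrac12,0)\le\Phi(0,0)\le6+\tfrac12\int_{1/2}^1\gamma .$$
Thus $\Phi(\frac12,z)-\Phi(\frac12,0)\ge|z|-6$, and convexity gives $\int_{-12}^{12}\Phi_{zz}(\frac12,z)\,dz\ge1$.

On $[0,\frac12]$ the drift of $X$ is bounded by 48, so its transition densities over times in $[\frac14,\frac12]$ are bounded below on compact sets. The supermartingale property yields
$$\Phi_{zz}(r,z)\ge c\qquad(r\le\tfrac14,\ |z|\le13). \tag{B.2}$$

**The cost of a deviation.** Put $\chi=\gamma-\gamma^*$. Suppose that on an interval $[\lambda,2\lambda]\subset[0,\frac14]$ the function $\chi$ has one sign and $|\chi|\ge a\lambda$. We claim that
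$$\mathcal P(\gamma)-\mathcal P^*\ge ca^2\lambda^5. \tag{B.3}$$

Let $\Phi^*$, $X$ and $M_r=\Phi^*_z(r,X_r)$ belong to $\gamma^*$, with $X_0=0$. Define
$$\mathcal B(z,\zeta)=\Phi_\gamma(\tfrac14,z+\zeta)-\Phi^*(\tfrac14,z)-\zeta\,\Phi^*_z(\tfrac14,z)-\frac12E\Big[\int_{1/4}^1\chi M^2\,\Big|\,X_{1/4}=z\Big].$$
Use the control $M$ for $\gamma$ in (B.1) on $[\frac14,1]$, and bound the terminal function below by its tangent at $X_1$, whose slope is $M_1$. This shows $\mathcal B\ge0$.

Next use the control $M$ on $[0,\frac14]$. With $S(X)=\int_0^{1/4}\chi(r)\Phi^*_z(r,X_r)\,dr$, we get
$$\mathcal P(\gamma)-\mathcal P^*\ge E\,\mathcal B\big(X_{1/4},S(X)\big)+\frac12\int_0^1\chi(r)\,(EM_r^2-r)\,dr.$$
The last term is the directional derivative of $\mathcal P$ at its minimizer [14], so it is nonnegative. Note also that $|S|\le12$.

Let $\psi$ be the tent function of height $\sqrt\lambda$ supported on $[\lambda,2\lambda]$. Its Cameron–Martin norm is 2. If a trajectory $w$ on $[0,\frac14]$ has $\sup|w|\le1$, then (B.2) gives
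$$|S(w+\psi)-S(w)|\ge ca\lambda^{5/2}.$$
The two trajectories have the same endpoint. By (B.2), $\mathcal B(w_{1/4},\cdot)$ is uniformly convex on $[-12,12]$, and it is nonnegative. So at least one of $w$ and $w+\psi$ lies in the set
$$\Omega=\{w':\mathcal B(w'_{1/4},S(w'))\ge ca^2\lambda^5\},$$
for a suitably small $c$.

The event $\sup|w|\le1$ has fixed positive Wiener measure. By the Cameron–Martin formula and the Cauchy–Schwarz inequality, $\Omega$ has Wiener measure at least $c$. Since the drift of $X$ is bounded by 48, Girsanov's formula and Cauchy–Schwarz give $P(X\in\Omega)\ge c$. This proves (B.3).

**Proof of Lemma 1.** We may assume $r_0\le\frac14$ in (3).

For the upper bound put $\lambda=C_2(t+\eta)$, with $C_2\ge2/a_1$ large. If $2\lambda>r_0$, the bound follows from $Q\le1$. Otherwise suppose $Q(t)>2\lambda$. Then $\gamma_Q\le t$ on $[\lambda,2\lambda]$, so $\gamma^*-\gamma_Q\ge a_1\lambda/2$ there. By (B.3), $\eta^5\ge c\lambda^5$, which is impossible for large $C_2$. Thus $Q(t)\le2\lambda$.

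For the lower bound put $\lambda=t/(4a_2)$, with $t$ small enough that $2\lambda\le r_0$. If $Q(t)\le\lambda$, then $\gamma_Q\ge t$ and $\gamma^*\le t/2$ on $[\lambda,2\lambda]$. By (B.3), $\eta^5\ge ct^5$. Hence $Q(t)>\lambda$ whenever $t\ge C\eta$. ∎
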